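# Optimal Generalization of Posterior Sampling in Convex Learning via Volume Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex learning problems, a parameter that fits the training data can generalize badly at every sample size, even in two dimensions. We ask whether a *typical* such parameter generalizes. Given $n$ i.i.d. convex constraints in $\mathbb R^d$ and any log-concave prior, we prove that a random feasible point violates a fresh constraint with probability $O((d+\log(1/\delta))/n)$, with confidence $1-\delta$. The same holds for the center of gravity of the feasible set. This rate is optimal, and it covers linear multiclass and structured prediction with no dependence on the number of labels. The theorem extends to noisy data. Without Lipschitz or smoothness assumptions, posterior sampling attains excess risk $O((d+\log(1/\delta))/n)$ for bounded exp-concave losses and $O(\sqrt{(d+\log(1/\delta))/n})$ for bounded convex losses. The proof uses the Santaló and Bourgain–Milman inequalities to compare the partition function of a sample with that of a random half.

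## 1 Introduction

One of the oldest learning rules draws a parameter from a prior, conditioned on fitting the training data. It is known as the Gibbs algorithm (Haussler et al., 1994) and, more recently, as *guess and check* (Chiang et al., 2023). Its error tells us whether generalization is a property of most solutions or only of those that a particular optimizer finds. For binary classes of finite VC dimension, the difference is at most a logarithmic factor in the worst case, because every consistent hypothesis generalizes.

General convex problems have no such safeguard. Some empirical risk minimizers fail at every sample size in fixed dimension, while carefully chosen ones succeed (Daniely and Shalev-Shwartz, 2014; Feldman, 2016). We therefore study the following question: *in a convex problem with $d$ parameters, does a random solution generalize at the optimal rate for every data distribution?* Four lines of work bear on it.

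**Typical interpolators.** Haussler et al. (1994) bounded the expected error of the Gibbs algorithm by $O(d/n)$ for binary classes of VC dimension $d$, when the target is drawn from the prior. Theisen et al. (2021) found that bad linear interpolators exist but are rare on real data, and analyzed an equicorrelated model. Chen and El Alaoui (2026) computed the large deviations of the error of a random linear interpolator under specific data models. Alexander et al. (2025) showed that guess and check can be worse than gradient descent in matrix factorization. The posterior mean is the Bayes point machine of Herbrich et al. (2001). Its error is at most $e$ times that of a posterior sample (Gilad-Bachrach et al., 2004; Bernstein et al., 2021), by an argument that we reuse.

**Convex constraints and sample compression.** The minimizer of a *fixed* convex objective over $n$ random convex constraints has violation probability $O((d+\log(1/\delta))/n)$ (Campi and Garatti, 2008). The reason is that few constraints determine it, as in the stable compression schemes of Bousquet et al. (2020). The law of a random feasible point can depend on all $n$ constraints. Pantazis et al. (2020) give guarantees for the whole feasible set, but these scale with the number of constraints needed to describe it, which can be $n$. We know of no published distribution-free guarantee for a random feasible point under general convex constraints.

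**Exp-concave and bounded convex losses.** For exp-concave losses, online-to-batch conversion gives rates of order $d\log n/n$ (Hazan et al., 2007; Mahdavi et al., 2015). Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018) obtained $O(d/n)$ in expectation, leaving the optimal high-probability rate open. Mehta (2017) proved $O((d\log n+\log(1/\delta))/n)$ for Lipschitz losses, and $O(d\log(1/\delta)/n)$ by boosting the confidence. The closest result is due to Puchkin and Zhivotovskiy (2023). They reach $O((d+\log(1/\delta))/n)$ when each loss is both strongly convex and Lipschitz in an example-dependent seminorm. For losses that are only convex and bounded, empirical risk minimization can fail in the plane (Feldman, 2016), and continuous exponential weights give $O(\sqrt{d\log n/n})$ (Bubeck, 2011).

**PAC-Bayes bounds.** The standard analysis of a posterior pays its relative entropy to the prior (McAllester, 1999; Zhang, 2006). For hard constraints, this is the logarithm of the inverse prior mass of the feasible set, which no function of $d$ and $n$ bounds. Localized priors (Catoni, 2007) and priors learned from part of the sample (Ambroladze et al., 2006) can reduce the cost. Our proof is of the latter kind. What is new is a deterministic argument that, for convex problems, the cost is always $O(d)$.

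### 1.1 Contributions

We answer the question affirmatively. Theorem 3.1 is a PAC-Bayes-type inequality whose complexity term is a universal constant times $d$, for every log-concave prior. It has three consequences.

1. Under arbitrary convex constraints, a random feasible point and the center of gravity both have the optimal violation probability (Theorem 3.2).
2. The rate $O((d+\log(1/\delta))/n)$ is attainable for all bounded exp-concave losses, with no assumption on their gradients (Theorem 3.4).
3. The sample complexity of stochastic convex optimization with losses in $[0,1]$ is $\Theta((d+\log(1/\delta))/\varepsilon^2)$ (Theorem 3.4).

## 2 Preliminaries and setup

Section 2.1 describes the learning problems, Section 2.2 places them in one model, and Section 2.3 defines the learner.

### 2.1 Convex learning setup

The learner sees i.i.d. examples $z_1,\dots,z_n\sim P$ and outputs $w\in\mathbb R^d$. We consider two kinds of problems.

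1. **Constraints.** Each example specifies a closed convex set $K_z\subseteq\mathbb R^d$. The error of $w$ is $\operatorname{err}(w)=\Pr_{z\sim P}[w\notin K_z]$.
2. **Losses.** Each example specifies a lower semicontinuous convex function $\ell_z:W\to[0,1]$. Here $W$ is a convex body, meaning a compact convex set with nonempty interior. We write $R(w)=\mathbb E\,\ell_z(w)$ and $R_*=\min_W R$. The losses are *$\alpha$-exp-concave* if every $e^{-\alpha\ell_z}$ is concave.

**Desiderata 1.** We seek guarantees that

- (i) hold for every $P$, with no margin, Lipschitz or prior-mass condition;
- (ii) have no factor of $\log n$ or $\log d$;
- (iii) are additive in $d$ and $\log(1/\delta)$.

Uniform convergence cannot provide them. The following example is in the spirit of Feldman (2016).

**Example 2.1.** Fix $M=n2^n$ distinct points $u_1,\dots,u_M$ on the unit circle. Let $z$ be a uniformly random subset of these points. Let $K_z$ be the convex hull of $z$ and the disc of radius $1/2$ about the origin. Every $u_j$ has error $1/2$. Yet with probability at least $1-e^{-n}$, some $u_j$ satisfies all $n$ training constraints.

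### 2.2 Data model

Both problems fit the following model. All functions are assumed jointly measurable in $(z,w)$.

**Assumption 1 (Admissible losses).** Each example specifies a lower semicontinuous function $f_z:\mathbb R^d\to[-1,1]\cup\{+\infty\}$. Its domain $\{f_z<\infty\}$ is convex, and $e^{-f_z}$ is concave on this domain.

**Assumption 2 (Log-concave prior).** The prior has density $e^{-V}$, where $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous.

A constraint corresponds to $f_z=0$ on $K_z$ and $+\infty$ elsewhere. A bounded exp-concave loss is admissible after rescaling. For a bounded convex loss, $-\log(1-\eta\ell_z)$ is admissible whenever $0<\eta\le1/2$. Losses on $W$ are extended by $+\infty$.

**Definition 1 (Empirical and annealed risk).** We write
$$\widehat F(w)=\frac1n\sum_{i=1}^n f_{z_i}(w),\qquad \Lambda(w)=-\log\mathbb E_{z\sim P}\,e^{-f_z(w)}.$$

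### 2.3 Learning algorithm

**Procedure 1 (Posterior sampling).** Set
$$H=V+\sum_{i=1}^n f_{z_i},\qquad Z=\int e^{-H}.$$
If $Z=0$, abstain. Otherwise, draw $w$ from the density $q=e^{-H}/Z$. We denote the mean of $q$ by $\bar w$.

For constraints and a uniform prior on a convex body, $w$ is a uniformly random feasible point and $\bar w$ is the center of gravity. The procedure abstains only when the feasible set has prior mass zero. Unless stated otherwise, probabilities are over both the sample and $w$.

## 3 Main results

All of our learning guarantees follow from one inequality, proved in Appendix C.

**Theorem 3.1 (Generalization of the posterior).** Under Assumptions 1 and 2, for every $P$ and every $n\ge80d$,
$$\mathbb E\Big[\mathbf 1\{Z>0\}\exp\Big(\frac n2\big(\Lambda(w)-\widehat F(w)\big)\Big)\Big]\le e^{134d}.$$

For constraints, $\widehat F(w)=0$ and $\Lambda(w)=-\log(1-\operatorname{err}(w))$. This gives the answer to our question.

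**Theorem 3.2 (Main result).** Consider arbitrary convex constraints and any prior satisfying Assumption 2. For $n\ge1$ and $\delta\in(0,1)$, let
$$\varepsilon=\frac{2\,(134d+\log(1/\delta))}{n}.$$
Then
$$\Pr[Z>0\text{ and }\operatorname{err}(w)>\varepsilon]\le\delta,\qquad \Pr[Z>0\text{ and }\operatorname{err}(\bar w)>e\varepsilon]\le\delta.$$

As an application, let $\mathcal Y$ be a finite label set and let $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^d$ be a feature map. The parameter $w$ predicts $\arg\max_y\langle w,\Psi(x,y)\rangle$, and ties count as mistakes. An example $(x,y)$ imposes the constraint
$$K_{(x,y)}=\{w:\langle w,\Psi(x,y)-\Psi(x,y')\rangle\ge0\text{ for all }y'\in\mathcal Y\}.$$

**Corollary 3.3 (Multiclass and structured prediction).** Suppose that some parameter has zero classification error and that $V$ is finite everywhere. Then $Z>0$ almost surely, and the bounds of Theorem 3.2 hold for the classification errors of $w$ and $\bar w$.

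In structured prediction, $|\mathcal Y|$ is exponential in the length of the output. For some $\Psi$, the worst empirical risk minimizer needs $\Omega(d\log|\mathcal Y|/\varepsilon)$ examples (Daniely and Shalev-Shwartz, 2014). A typical minimizer does not pay this factor.

We next turn to noisy data. The proof is in Appendix D.

**Theorem 3.4 (Bounded losses).** Let $\ell_z:W\to[0,1]$ be as in Section 2.1, and let $\Delta=(68d+\log(1/\delta))/n$.

1. Suppose the losses are $\alpha$-exp-concave, and put $\eta=\min\{\alpha,1\}$. Draw $w\in W$ with density proportional to $\exp(-\frac\eta2\sum_i\ell_{z_i}(w))$. With probability at least $1-\delta$,
$$R(w)-R_*\le\frac{24\Delta}{\eta}.$$
2. For general convex losses, fix $\eta\in(0,1/2]$. Draw $w\in W$ with density proportional to $\prod_i(1-\eta\ell_{z_i}(w))$. With probability at least $1-\delta$,
$$R(w)-R_*\le2\eta R_*+\frac{4\Delta}{\eta}.$$

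Both statements also hold with $\bar w$ in place of $w$.

The weights in part 2 are those of the Prod algorithm (Cesa-Bianchi et al., 2007). Given any positive $L\ge R_*$, such as $L=1$, the choice $\eta=\min\{1/2,\sqrt{2\Delta/L}\}$ yields
$$R(w)-R_*\le6\sqrt{L\Delta}+8\Delta.$$

**Remark 3.5 (Optimality).** No learner improves by more than a constant factor on the worst-case sample complexity given by Theorem 3.2, by part 1 with $\alpha=1/2$, or by part 2 with $L=1$. Appendix E derives this from classical lower bounds.

Our last result is the deterministic inequality behind Theorem 3.1.

**Theorem 3.6 (Halving inequality).** Let $f_1,\dots,f_n$ be admissible, let $V$ satisfy Assumption 2, and let $n\ge80d$. Put $H=V+\sum_if_i$ and suppose that $Z=\int e^{-H}>0$. Let $k=\lfloor n/2\rfloor$ and $\rho=k/n$. For a $k$-element set $A\subseteq[n]$, define
$$H_A=\rho V+\sum_{i\in A}f_i,\qquad Z_A=\int e^{-H_A}.$$
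If $A$ is uniformly random, then
$$\frac1Z\le e^{134d}\,e^{(1-\rho)\min H}\;\mathbb E_A\frac1{Z_A}.$$

For a geometric special case, take $n\ge80d$ closed convex sets whose intersection has finite positive volume. Uniform priors on growing balls give
$$\mathbb E_A\frac{\operatorname{vol}\big(\bigcap_{i\le n}K_i\big)}{\operatorname{vol}\big(\bigcap_{i\in A}K_i\big)}\ge e^{-134d}.$$
The right side does not depend on $n$ or on the shapes of the sets.

### 3.1 Technical overview

The halving inequality dominates the posterior, at a price of $e^{O(d)}$, by an average of posteriors built from half of the sample. Each of these is independent of the other half, which then serves as a test set. This is the step from Theorem 3.6 to Theorem 3.1.

For constraints, one could instead try a quantitative Helly theorem (Bárány et al., 1982; Naszódi, 2016). It selects $2d$ sets whose intersection exceeds the feasible volume by a factor of at most $d^{O(d)}$. This costs $d\log d$ for the volume and $d\log n$ for naming the sets, and it does not address noisy losses.

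We replace the integral by a family of optimization problems. For a convex function $\varphi$ with Legendre transform $\varphi^*$, define
$$s_\varphi(\theta)=\tfrac12\big(\varphi^*(\theta)+\varphi^*(-\theta)\big).$$
If $\varphi$ is $0$ on a convex body and $+\infty$ outside, then $s_\varphi(\theta)$ is half the width of the body in direction $\theta$. The Santaló and Bourgain–Milman inequalities imply
$$\frac1{\int e^{-\varphi}}=e^{\pm O(d)}\int e^{-s_\varphi(\theta)}\,d\theta.$$
The symmetrization makes $s_\varphi$ invariant under translations of $\varphi$, so we never have to track where the posterior of a subsample is centered.

The average over $A$ now commutes with the integral over $\theta$. For fixed $\theta$, it remains to control the optimal values of two convex programs as examples are deleted. Deleting an example changes such a value by its own contribution, plus an error bounded by a leverage score whenever that score is small. The scores sum to $O(d)$. Refusing to delete the $O(d)$ examples with large scores changes the law of the surviving half by a factor of at most $e^{O(d)}$.

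## 4 Discussion

**Modeling assumptions.** Some condition on the prior is necessary. If the prior in Example 2.1 were uniform on $u_1,\dots,u_M$, every posterior sample would have error $1/2$. The bounded range of the finite losses is used to control the bias from refusing some deletions. We do not treat unbounded finite losses.

**Computation.** All of our posteriors are log-concave. Given evaluation oracles and the usual rounding information, they can be sampled approximately in polynomial time (Lovász and Vempala, 2007). A sampler with total variation error $\tau$ adds at most $\tau$ to the failure probability.

**Constants and tuning.** We have not optimized the constants. Part 2 of Theorem 3.4 needs $\eta$ to be tuned using $d$, $n$, $\delta$ and a bound on $R_*$. The other procedures do not depend on $\delta$.

**Nonconvex models.** Our results apply to linear heads on fixed features and to other models whose feasible sets are convex. They do not settle whether guess and check generalizes in deep networks. Both the duality step and the deletion step use convexity.

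## A Preliminaries

This appendix lists the published results used in the upper bounds. Appendix B develops the duality and deletion lemmas. Appendix C proves the results on general posteriors and constraints, Appendix D treats bounded losses, and Appendix E gives the lower bounds.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Integrals without limits are over $\mathbb R^d$. The Legendre transform is $\varphi^*(\theta)=\sup_w\{\langle\theta,w\rangle-\varphi(w)\}$. The polar of a set $K$ is $K^\circ=\{\theta:\langle\theta,x\rangle\le1\text{ for all }x\in K\}$.

We call $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ a *potential* if it is convex, lower semicontinuous, and satisfies $0<\int e^{-\varphi}<\infty$. The domain of a potential has nonempty interior. It is standard that a potential grows at least linearly at infinity. Hence it has compact sublevel sets and attains its minimum, and its positive multiples are potentials. Admissible losses are convex, since $-\log$ is convex and decreasing.

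**Fact A.1 (Functional Santaló inequality; Artstein-Avidan et al., 2004).** Every potential has a translate $\varphi$ such that $\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^d$.

**Fact A.2 (Bourgain and Milman, 1987, with the constant of Kuperberg, 2008).** Every origin-symmetric convex body $K\subset\mathbb R^d$ satisfies $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\ge\pi^d/d!$.

**Fact A.3 (Rogers and Shephard, 1957).** Every convex body $K\subset\mathbb R^d$ satisfies $\operatorname{vol}(K-K)\le4^d\operatorname{vol}(K)$.

**Fact A.4 (Grünbaum's inequality; see Lovász and Vempala, 2007).** Under a log-concave density, every closed halfspace that contains the mean has probability at least $1/e$.

**Fact A.5 (Rockafellar, 1970, Theorem 23.8).** If the domains of finitely many proper convex functions share an interior point, then the subdifferential of their sum is the sum of their subdifferentials.

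We also use the elementary inequality
$$-\log(1-x)\le x+x^2\qquad\text{for all }x\le1/2.\tag{1}$$

## B Tools for analyzing partition functions

### B.1 Volume duality

The next lemma is a translation-invariant form of the functional Santaló inequality and its reverse (Klartag and Milman, 2005). We include a proof to fix the constants.

**Lemma B.1.** Every potential $\varphi$ satisfies
$$e^{-3d}\le\int e^{-\varphi}\int e^{-s_\varphi}\le e^{2d}.$$

*Proof.* Translating $\varphi$ adds a linear function to $\varphi^*$, and so leaves $s_\varphi$ unchanged. Adding a constant to $\varphi$ subtracts the same constant from $s_\varphi$. The product is therefore invariant under both operations.

By Cauchy–Schwarz, $\int e^{-s_\varphi}\le\int e^{-\varphi^*}$. Applying this to the translate in Fact A.1 gives the upper bound, as $2\pi\le e^2$.

For the lower bound, assume $\min\varphi=\varphi(0)=0$, and let $K=\{\varphi\le d\}$. This set is compact and convex. It has nonempty interior, because $\varphi$ is bounded on some ball, and shrinking that ball towards $0$ moves it into $K$. Clearly $\int e^{-\varphi}\ge e^{-d}\operatorname{vol}(K)$.

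Let $\theta\in d\,(K-K)^\circ$. Since $0\in K$, we have $|\langle\theta,x\rangle|\le d$ on $K$. If $d<\varphi(x)<\infty$, convexity puts $(d/\varphi(x))\,x$ in $K$, so $|\langle\theta,x\rangle|\le\varphi(x)$. Together, these bounds give $\varphi^*(\pm\theta)\le d$. Facts A.2 and A.3 now yield
$$\int e^{-s_\varphi}\ge e^{-d}d^d\operatorname{vol}\big((K-K)^\circ\big)\ge e^{-d}\,\frac{d^d}{d!}\cdot\frac{(\pi/4)^d}{\operatorname{vol}(K)}.$$
The product is thus at least $e^{-2d}(\pi/4)^d\ge e^{-3d}$. ∎

**Lemma B.2 (Changing the temperature).** For a potential $\varphi$ and $\rho\in(0,1]$,
$$\int e^{-\rho\varphi}\le\rho^{-d}\,e^{(1-\rho)\min\varphi}\int e^{-\varphi}.$$

*Proof.* Translate a minimizer to $0$. Convexity gives $\varphi(\rho x)\le(1-\rho)\min\varphi+\rho\varphi(x)$. Substitute this into $\int e^{-\varphi}=\rho^d\int e^{-\varphi(\rho x)}\,dx$. ∎

### B.2 Deleting one example

Let $\omega(t)=t-\log(1+t)$ for $t\ge0$. This function is familiar from the theory of self-concordant barriers (Nesterov, 2004).

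**Lemma B.3.** Let $f$ be admissible, let $g\in\partial f(x)$, and let $f(y)<\infty$. With $v=\langle g,y-x\rangle$,
$$f(y)-f(x)\ge v+\omega(|v|).$$

*Proof.* For $t\in(0,1)$, the subgradient inequality and the concavity of $e^{-f}$ give
$$e^{-tv}\ge e^{f(x)-f(x+t(y-x))}\ge1-t+t\,e^{f(x)-f(y)}.$$
Subtract $1$, divide by $t$, and let $t\to0$. This gives $1-v\ge e^{f(x)-f(y)}$. Hence $v<1$ and $f(y)-f(x)\ge-\log(1-v)$. For $v\le0$, the right side equals $v+\omega(|v|)$. For $0\le v<1$, it is at least $v+v^2/2\ge v+\omega(v)$. ∎

The lemma applies at boundary points of the domain, so it covers hard constraints as well.

For the rest of this appendix, fix admissible $f_1,\dots,f_n$. Call $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ a *regularizer* if it is convex and lower semicontinuous, its domain is bounded, and the domains of $r,f_1,\dots,f_n$ share an interior point. For nonempty $A\subseteq[n]$, define
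$$\mu_r(A)=\min_w\Big\{r(w)+\frac1{|A|}\sum_{i\in A}f_i(w)\Big\}.$$
The minimum is finite and attained.

The next lemma follows the idea of the stability analysis of Koren and Levy (2015), and of the rule for dropping constraints in Vaidya (1996). It needs no smoothness.

**Lemma B.4.** Let $r$ be a regularizer and let $|A|=j\ge2$. There are numbers $c_i\in[-2,2]$ and $\sigma_i\ge0$, for $i\in A$, with $\sum_ic_i=0$ and $\sum_i\sigma_i\le2d$, such that
$$\mu_r(A\setminus\{i\})\ge\mu_r(A)-\frac{c_i+2\sigma_i}{j-1}\qquad\text{whenever }\sigma_i\le\frac15.$$

*Proof.* Let $x$ attain $\mu_r(A)$, and set $c_i=f_i(x)-\frac1j\sum_{l\in A}f_l(x)$. By Fact A.5, there are $g_l\in\partial f_l(x)$ such that $-\frac1j\sum_{l\in A}g_l\in\partial r(x)$.

Let $U\subseteq\mathbb R^A$ be spanned by the all-ones vector $\mathbf 1$ and the vectors $(\langle g_l,u\rangle)_{l\in A}$ for $u\in\mathbb R^d$. Let $\sigma_i$ be the $i$th diagonal entry of the orthogonal projection onto $U$. Then $\sum_i\sigma_i=\dim U\le d+1\le2d$. By Cauchy–Schwarz,
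$$|a_i|\le\sqrt{\sigma_i}\,\|a\|\qquad\text{for all }a\in U.\tag{2}$$

Fix $i$ with $\sigma_i\le1/5$, and let $G=\sum_{l\in A\setminus\{i\}}(f_l+r)$. Then
$$\min G=(j-1)\,\mu_r(A\setminus\{i\}),\qquad G(x)=(j-1)\,\mu_r(A)-c_i.$$
It therefore suffices to show that $G(y)-G(x)\ge-2\sigma_i$ whenever $G(y)<\infty$.

Put $v_l=\langle g_l,y-x\rangle$ for all $l\in A$, including $l=i$. Let $\bar v$ be their average, so that $r(y)-r(x)\ge-\bar v$. Lemma B.3 gives
$$G(y)-G(x)\ge\sum_{l\ne i}\big(v_l-\bar v+\omega(|v_l|)\big)=-(v_i-\bar v)+\sum_{l\ne i}\omega(|v_l|).$$

Let $t^2=\sum_{l\ne i}v_l^2$. The ratio $\omega(a)/a^2=\int_0^1\frac{b}{1+ab}\,db$ decreases in $a$, and $|v_l|\le t$ for $l\ne i$. Hence $\sum_{l\ne i}\omega(|v_l|)\ge\omega(t)$.

Applying (2) to $v$ gives $t^2\ge(1-\sigma_i)\|v\|^2$. Applying it to $v-\bar v\mathbf 1$, whose norm is at most $\|v\|$, gives
$$|v_i-\bar v|\le\lambda t,\qquad\text{where }\lambda=\sqrt{\frac{\sigma_i}{1-\sigma_i}}\le\frac12.$$
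The function $\omega(t)-\lambda t$ is minimized at $t=\lambda/(1-\lambda)$. By (1),
$$G(y)-G(x)\ge\omega(t)-\lambda t\ge\lambda+\log(1-\lambda)\ge-\lambda^2\ge-2\sigma_i.\qquad∎$$

### B.3 Deleting half of the examples

**Lemma B.5.** Let $n\ge80d$ and $k=\lfloor n/2\rfloor$. Let $r_+$ and $r_-$ be regularizers, and put $\mu=\frac12(\mu_{r_+}+\mu_{r_-})$. For a uniformly random $k$-element set $A\subseteq[n]$,
$$\mathbb E_A\,e^{k\mu(A)}\ge e^{-128d}\,e^{k\mu([n])}.$$

*Proof.* We build a random chain $[n]=A_n\supset A_{n-1}\supset\dots\supset A_k$. Given $A_j$ with $j>k$, apply Lemma B.4 with each of the two regularizers. Let $B$ be the set of indices whose score exceeds $1/5$ in either application. Then $|B|\le20d\le j/2$, since $j>n/2\ge40d$. Obtain $A_{j-1}$ by deleting a uniformly random $i\in A_j\setminus B$.

*The optimal values.* For either regularizer, the $c_i$ sum to zero over $A_j$. Therefore
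$$\sum_{i\in A_j\setminus B}(c_i+2\sigma_i)\le2|B|+4d\le44d.$$
As $|A_j\setminus B|\ge j/2$, it follows that
$$\mathbb E[\mu(A_{j-1})\mid A_j]\ge\mu(A_j)-\frac{88d}{j(j-1)}.$$
Summing over $j$ gives $k\,\mathbb E\mu(A_k)\ge k\mu([n])-88d$.

*The law of $A_k$.* Every sequence of deletions has probability at most $\prod_{j=k+1}^n(j-20d)^{-1}$. Under unrestricted uniform deletion, its probability would be $\prod_{j=k+1}^nj^{-1}$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$ and $n-k\le k+1$, the ratio is at most
$$\exp\Big(\sum_{j=k+1}^n\frac{40d}{j}\Big)\le e^{40d}.$$
Unrestricted deletion ends at a uniformly random $k$-element set. By Jensen's inequality,
$$\mathbb E_A\,e^{k\mu(A)}\ge e^{-40d}\,\mathbb E\,e^{k\mu(A_k)}\ge e^{-128d}\,e^{k\mu([n])}.\qquad∎$$

## C Analyzing the posterior

**Proof of Theorem 3.6.** Since $Z>0$, the domains of $V,f_1,\dots,f_n$ share an interior point. Since also $f_i\ge-1$, the functions $H$ and $H_A$ are potentials. The argument does not use the normalization of $e^{-V}$.

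Suppose first that $V$ has bounded domain. Fix $\theta\in\mathbb R^d$ and consider the regularizers
$$r_\pm(w)=\frac{V(w)}n\mp\frac{\langle\theta,w\rangle}{k}.$$
For $|A|=k$, the definitions give
$$k\mu_{r_\pm}(A)=-H_A^*(\pm\theta),\qquad k\mu_{r_\pm}([n])=-(\rho H)^*(\pm\theta).$$
Lemma B.5 therefore states that
$$e^{-s_{\rho H}(\theta)}\le e^{128d}\,\mathbb E_A\,e^{-s_{H_A}(\theta)}.$$
Integrate over $\theta$. Apply the lower bound of Lemma B.1 to $\rho H$ and the upper bound to each $H_A$. This yields
$$\frac1{\int e^{-\rho H}}\le e^{3d}\int e^{-s_{\rho H}}\le e^{131d}\,\mathbb E_A\int e^{-s_{H_A}}\le e^{133d}\,\mathbb E_A\frac1{Z_A}.$$
Since $\rho\ge1/e$, Lemma B.2 gives
$$\frac1Z\le\frac{e^d\,e^{(1-\rho)\min H}}{\int e^{-\rho H}}.$$
The last two displays prove the claim.

For general $V$, set $V=+\infty$ outside a large closed ball and let the radius tend to infinity. The integrals $Z$ and $Z_A$ converge by monotone convergence. The value $\min H$ is unchanged once the ball contains a minimizer. ∎

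**Proof of Theorem 3.1.** Write $f_i=f_{z_i}$ and $m=n-k$. For each $k$-element set $A$, let $q_A=e^{-H_A}/Z_A$, or $q_A=0$ if $Z_A=0$. This function depends only on $(z_i)_{i\in A}$, and $\int q_A\le1$.

Fix a sample with $Z>0$ and a point $x$ with $H(x)<\infty$. We have
$$H(x)-H_A(x)=(1-\rho)V(x)+\sum_{i\notin A}f_i(x)$$
and
$$(1-\rho)\min H\le(1-\rho)H(x)=(1-\rho)V(x)+m\widehat F(x).$$
Multiply the inequality of Theorem 3.6 by $e^{-H(x)}$ and substitute these two relations. The terms $(1-\rho)V(x)$ cancel, leaving
$$q(x)\,e^{-m\widehat F(x)}\le e^{134d}\,\mathbb E_A\Big[q_A(x)\prod_{i\notin A}e^{-f_i(x)}\Big].\tag{3}$$

Let $\Lambda_N=\min\{\Lambda,N\}$. Multiply (3) by $e^{m\Lambda_N(x)}$, integrate over $x$, and average over the sample. The right side is nonnegative for every sample and every $x$, so
$$\mathbb E\Big[\mathbf 1\{Z>0\}\,e^{m(\Lambda_N(w)-\widehat F(w))}\Big]\le e^{134d}\,\mathbb E_A\int\mathbb E\Big[q_A(x)\prod_{i\notin A}e^{\Lambda_N(x)-f_i(x)}\Big]dx.$$
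For fixed $A$ and $x$, the factors inside the inner expectation are independent. By the definition of $\Lambda$, each $e^{\Lambda_N(x)-f_i(x)}$ has mean at most $1$. The right side is therefore at most $e^{134d}$.

Let $N\to\infty$ by monotone convergence. Finally, $m\ge n/2$, so Jensen's inequality for the concave power $n/(2m)$ replaces $m$ by $n/2$. ∎

**Proof of Theorem 3.2.** If $n<80d$, then $\varepsilon>1$ and there is nothing to prove. Otherwise, $\widehat F(w)=0$ and $\Lambda\ge\operatorname{err}$, so Theorem 3.1 gives
$$\mathbb E\big[\mathbf 1\{Z>0\}\,e^{n\operatorname{err}(w)/2}\big]\le e^{134d}.\tag{4}$$
Markov's inequality proves the first claim.

By Jensen's inequality, (4) also holds with $\int\operatorname{err}(x)q(x)\,dx$ in place of $\operatorname{err}(w)$. So with probability at least $1-\delta$, either $Z=0$ or this average is at most $\varepsilon$.

If $\bar w\notin K_z$, some closed halfspace contains $\bar w$ and misses $K_z$. By Fact A.4, the complement of $K_z$ then has posterior probability at least $1/e$. Averaging over $z$ gives
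$$\operatorname{err}(\bar w)\le e\int\operatorname{err}(x)\,q(x)\,dx,$$
which proves the second claim. ∎

**Proof of Corollary 3.3.** A parameter with zero classification error almost surely satisfies all the finitely many training inequalities with $y'\ne y$ strictly. Hence a neighborhood of it is feasible, and $Z>0$.

For the same reason, almost every $(x,y)$ has $\Psi(x,y)\ne\Psi(x,y')$ for all $y'\ne y$. The parameters that tie $y$ with another label then lie in finitely many hyperplanes. By Fubini's theorem, the classification error equals $\operatorname{err}$ at Lebesgue-almost every parameter. This proves the claim for $w$.

If $\bar w$ misclassifies $(x,y)$, it lies in a halfspace $\{u:\langle u,\Psi(x,y)-\Psi(x,y')\rangle\le0\}$ with $y'\ne y$. This halfspace meets $K_{(x,y)}$ in a null set, so the argument from Fact A.4 applies unchanged. ∎

## D Bounded losses

By Fatou's lemma, $R$ is lower semicontinuous, so it has a minimizer $w_*\in W$. Subtracting a constant from each loss does not change the posterior. We may therefore center the losses at $w_*$ in the analysis, although the learner does not know $w_*$.

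**Lemma D.1.** Let the prior be uniform on $W$. Suppose every $f_z$ is admissible, has domain $W$, and vanishes at $w_*$. If $n\ge80d$, then
$$\mathbb E\,e^{n\Lambda(w)/4}\le e^{68d}.$$

*Proof.* Here $Z>0$ always. Since $V$ is constant on $W$,
$$n\widehat F(w)=H(w)-H(w_*)\le H(w)-\min H.$$
For every sample, Lemma B.2 with $\rho=1/2$ gives
$$\mathbb E_{w\sim q}\,e^{n\widehat F(w)/2}\le\frac{e^{-\min H/2}}{Z}\int e^{-H/2}\le2^d.$$
Write $\Lambda=(\Lambda-\widehat F)+\widehat F$. By Cauchy–Schwarz and Theorem 3.1,
$$\mathbb E\,e^{n\Lambda(w)/4}\le\big(e^{134d}\,2^d\big)^{1/2}\le e^{68d}.\qquad∎$$

**Proof of Theorem 3.4.** Both bounds exceed $1$ when $n<80d$, so assume $n\ge80d$.

*Exp-concave losses.* Take $f_z(x)=\frac\eta2(\ell_z(x)-\ell_z(w_*))$ on $W$. These losses satisfy the hypotheses of Lemma D.1 and produce the stated posterior. We compare $\Lambda$ with the excess risk by a standard argument (see Mehta, 2017).

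Fix $x\in W$ and let $Y=e^{-f_z(x)}\in[e^{-1/2},e^{1/2}]$. The function $e^{-\eta\ell_z}$ is concave and $w_*$ minimizes $R$. Hence, for $t\in(0,1)$,
$$0\le\eta\big(R(w_*+t(x-w_*))-R_*\big)\le-\mathbb E\log(1-t+tY^2).$$
Dividing by $t$ and letting $t\to0$ gives $\mathbb EY^2\le1$. It follows that $\mathbb E(1-Y)^2\le2\,\mathbb E(1-Y)$. By (1),
$$\frac\eta2\big(R(x)-R_*\big)=\mathbb E[-\log Y]\le\mathbb E(1-Y)+\mathbb E(1-Y)^2\le3\,\mathbb E(1-Y)\le3\Lambda(x).$$
Lemma D.1 now gives
$$\mathbb E\exp\Big(\frac{\eta n}{24}\big(R(w)-R_*\big)\Big)\le e^{68d}.\tag{5}$$

*Convex losses.* Take
$$f_z(x)=-\log\frac{1-\eta\ell_z(x)}{1-\eta\ell_z(w_*)}\qquad\text{on }W.$$
Then $e^{-f_z}$ is concave on $W$, $|f_z|\le\log2$ there, and $f_z(w_*)=0$. Moreover,
$$\Lambda(x)\ge1-\mathbb E\,e^{-f_z(x)}=\eta\,\mathbb E\frac{\ell_z(x)-\ell_z(w_*)}{1-\eta\ell_z(w_*)}\ge\eta\Big(R(x)-\frac{R_*}{1-\eta}\Big).$$
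Since $1/(1-\eta)\le1+2\eta$, Lemma D.1 gives
$$\mathbb E\exp\Big(\frac{\eta n}4\big(R(w)-(1+2\eta)R_*\big)\Big)\le e^{68d}.\tag{6}$$

Markov's inequality turns (5) and (6) into the two claims. Since $R$ is convex, Jensen's inequality shows that (5) and (6) remain true with $\bar w$ in place of $w$. ∎

## E Matching lower bounds

We use the following classical result.

**Fact E.1 (Anthony and Bartlett, 1999, Chapter 5).** There is a constant $c>0$ such that the following holds for $d\ge2$ and $\varepsilon,\delta\le c$. Learning the class of all functions $[d]\to\{0,1\}$ to excess error $\varepsilon$ with confidence $1-\delta$ requires at least $c(d+\log(1/\delta))/\varepsilon$ examples in the realizable case. In the agnostic case, it requires at least $c(d+\log(1/\delta))/\varepsilon^2$ examples.

Let $W=[0,1]^d$ and $z=(j,y)\in[d]\times\{0,1\}$. Turn $w\in W$ into a classifier by rounding its coordinates. Let $p_j$ be the probability of $j$, and let $b_j=\Pr[y=1\mid j]$. The excess classification error is
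$$\mathcal E(w)=\sum_{j\in J}p_j\,|2b_j-1|,$$
where $J$ is the set of coordinates on which the rounding disagrees with the Bayes label $y_j^*$.

**Constraints.** Take $K_{(j,y)}=\{w\in W:|w_j-y|\le1/3\}$. For realizable data, the feasible set has positive volume and $\mathcal E(w)\le\operatorname{err}(w)$. Every learner therefore needs $\Omega((d+\log(1/\delta))/\varepsilon)$ examples.

**Exp-concave losses.** Take $\ell_{(j,y)}(w)=(w_j-y)^2$, which is $\frac12$-exp-concave. For $j\in J$, we have $|w_j-b_j|\ge|b_j-\frac12|$. By Cauchy–Schwarz,
$$R(w)-R_*=\sum_jp_j(w_j-b_j)^2\ge\tfrac14\,\mathcal E(w)^2.$$
Excess risk $\varepsilon$ thus implies excess classification error at most $2\sqrt\varepsilon$, which needs $\Omega((d+\log(1/\delta))/\varepsilon)$ examples.

**Convex losses.** Take $\ell_{(j,y)}(w)=|w_j-y|$. Then
$$R(w)-R_*=\sum_jp_j\,|2b_j-1|\,|w_j-y_j^*|\ge\tfrac12\,\mathcal E(w).$$
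Every learner therefore needs $\Omega((d+\log(1/\delta))/\varepsilon^2)$ examples.

These three bounds match Theorems 3.2 and 3.4, which proves Remark 3.5.
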